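# Adaptive Collaborative Filtering: The Infinite Horizon Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a collaborative filter that learns from binary feedback and never repeats an item to a user. There are $K$ user types and $L$ item types, ratings are flipped with probability $\delta<1/2$, and users arrive i.i.d. with a known law. For this model, Dabeer found a filter that optimizes an exponent of a finite horizon reward as $\delta\to0$, and left the long run average rating open. We determine the optimal long run average for every $K$, $L$ and $\delta<1/2$, as a limit of linear programs, and give a filter that attains it. We then find the optimal loss in closed form, with its leading constant, for large systems in which each type has many users of nearly maximal activity and $L$ is not too small. The constant is governed by a Z-channel, and it has a threshold that separates local popularity from decoding of the item's type.**

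## I. Introduction

Every recommendation is also an experiment: its rating earns a reward now and informs later recommendations. Dabeer [1] formulated this trade-off in the block constant rating model of [2]. At time $t$ a random user $M_t$ arrives, receives an item $J_t$ that he has not seen, and returns a noisy rating $Y_{M_t,J_t}\in\{0,1\}$. A causal rule for choosing $J_t$ is called an adaptive collaborative filter (ACF). The goal posed in [1] is to maximize

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E[Y_{M_t,J_t}].\tag{1}$$

Since the dynamic program for (1) is intractable, [1] works with the conditional reward $\tilde R_H$ over $H+1$ steps. Its main result is that, under a condition on the history, a filter based on clustering and local popularity maximizes the exponent of $\tilde R_H$ as the noise $\delta$ vanishes. This is a coarse criterion. As $\tilde R_H\le H+1$, the exponent is maximized by every filter whose reward stays away from zero.

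Later work bounds the regret in related models [3]–[6]. The closest results are those of Bresler and Karzand [4], [5], in which $N$ users are served in rounds. For noiseless ratings, [5] determines the regret at all horizons up to logarithmic factors, with a lower bound that assumes $K>(\log L)^2$ and $L>(\log N)^5$. The final slope of that regret curve is $\min\{K,\log L\}/N$. Noisy ratings are treated in [3], [4], [6], at the level of orders of magnitude.

In this paper we solve (1) itself, for i.i.d. arrivals with a known law and any $\delta<1/2$. Proposition 1 gives the optimal value and an optimal ACF. Proposition 2 evaluates the optimum for large systems, under two growth conditions. For instance, take $N\to\infty$ equally active users, with $K\log N=o(N)$ and $\log N=L^{o(1)}$. The smallest long run fraction of bad recommendations is then $(1+o(1))\Gamma/N$ for an explicit $\Gamma=\Gamma(K,L,\delta)$. This gives the final slope in [5] its exact constant, extends it to noisy ratings, and covers the transition at $K=\Theta(\log L)$. Unlike [5], we do not study the transient.

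Several of our tools have a history. Linear programs for learning under capacity constraints appear in [7]–[9]. Our poll of depth one is the rule for abandoning a coin in [10], and without noise it is the exploration step of the user-user algorithm in [4]. Decoding followed by confirmation comes from [11], and noiseless identification of a column of a random matrix is studied in [12]. Our lower bound adapts the strong soft covering argument of [13]. It also writes sampling cost as a function of the final posterior, in the spirit of [14].

Section II describes the model. Section III states and proves the results, and Section IV concludes. Four lemmas are proved in the appendices.

## II. Data Model and Problem Formulation

The users $m=1,2,\dots$ form a finite or infinite set, and there are infinitely many items $j$. User types $U_m$ are uniform on $\{1,\dots,K\}$, item types $V_j$ are uniform on $\{1,\dots,L\}$, and the $K\times L$ matrix $A$ has Bernoulli(1/2) entries. All these variables are independent. The true preference is $X_{m,j}=A_{U_m,V_j}$. The rating $Y_{m,j}$ is obtained by flipping $X_{m,j}$, independently, with probability $\delta\in[0,1/2)$.

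The arrivals $M_t$ are independent of each other and of the variables above. We take them to have a common law $p$, known to the filter, with all $p_m>0$. An ACF may randomize, but it may not show an item twice to the same user.

We write $\theta=(A,\{U_m\})$, which the filter does not observe. Given $\theta$, the columns of $(X,Y)$ are i.i.d. An item is *fresh* if nobody has rated it. A recommendation with $X_{m,j}=0$ is a *mismatch*. Logarithms are binary, $h$ is the binary entropy, and

$$d=1-2\delta,\qquad \varepsilon=\frac{\delta}{1-\delta},\qquad r_0=\frac1{1-\varepsilon},\qquad \bar p_n=\sum_{m>n}p_m .$$

## III. Main Results

Section III-A defines the filter and Section III-B states the two propositions. The first is proved in Section III-C and the second in Sections III-D and III-E.

### A. An ACF Based on Item Plans

A *plan* is a finite binary decision tree with at least one internal node. Each internal node names a user, and no user occurs twice on a path. To run a plan on an item, we show the item to the user at the root, follow the branch given by the rating, and continue until a leaf.

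Given $\theta$, run the plan $\pi$ on a fresh item. Let $a_m(\pi)$ be the probability that user $m$ sees it, $y(\pi)$ the expected sum of its ratings, and $b(\pi)$ the expected number of mismatches. Then

$$y(\pi)=(1-\delta)\sum_m a_m(\pi)-d\,b(\pi).\tag{2}$$

Let $\Pi_n$ be the finite set of plans that involve only users $m\le n$. Define

$$v_n(\theta)=\max\Big\{\sum_{\pi\in\Pi_n}x_\pi y(\pi):\ x\ge0,\ \sum_{\pi\in\Pi_n}x_\pi a_m(\pi)\le p_m\ \text{ for } m\le n\Big\}.\tag{3}$$

Here $x_\pi$ is the rate at which items start the plan $\pi$. Every plan has a root, so a feasible $x$ has $\sum_\pi x_\pi\le1$. The values $v_n(\theta)$ increase to a limit $v(\theta)\le1-\delta$. The program depends on $\theta$ only through the law $\mu$ of the ratings that users $m\le n$ give to a fresh item.

The *planning ACF* works in blocks. A block of order $n$ consists of frames $0,1,\dots,n^2+n$, each of $s$ time steps.

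1. In frame 0, it reserves $\lfloor\sqrt s\rfloor$ fresh items and shows them in turn to each user $m\le n$. If all these ratings are collected, $\hat\mu$ is their empirical law. Otherwise $\hat\mu$ is uniform. It solves (3) with $\hat\mu$ in place of $\mu$ and obtains $\hat x$.
2. At the start of each of the frames $1,\dots,n^2$, it makes $s$ independent trials. A trial starts a fresh item on plan $\pi$ with probability $\hat x_\pi$, and does nothing with the remaining probability.
3. In each frame, every unfinished item waits for the user at its current node. An arriving user receives one of the items waiting for him, and that item moves to its next node for the next frame. Items not served within the frame are dropped.

A user for whom nothing is waiting receives a fresh item that is never used again. The frame length $s=s_n$ is fixed in Lemma 1 below. For $n=1,2,\dots$, the filter runs one or more blocks of order $n$, until the elapsed time is at least $n$ times the length of a block of order $n+1$.

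### B. The Infinite Horizon Optimum

**Proposition 1:** For every $K$, $L$, $p$, $\delta\in[0,1/2)$ and $\theta$, the following hold.

1) Every ACF, even one that is told $\theta$, satisfies
$$\frac1T\sum_{t=1}^TE[Y_{M_t,J_t}\mid\theta]\le v(\theta)\quad\text{for all }T.$$

2) For the planning ACF, which uses only $p$, the left side converges to $v(\theta)$.

Hence the maximum of (1) is $E[v(\theta)]$, and the planning ACF attains it.

Write $v(\theta)=1-\delta-d\,\rho(\theta)$. Then $\rho(\theta)\in[0,1]$ is the smallest possible long run fraction of mismatches. To evaluate it, let

$$g(z)=(1+z)\log(1+z)-z\log z,\qquad I(r)=1-\tfrac12 g(\varepsilon^r),\quad r=0,1,2,\dots,$$

with $g(0)=0$ and $\varepsilon^0=1$. Thus $I(r)$ is the mutual information, under uniform input, of the Z-channel that turns 1 into 0 with probability $\varepsilon^r$. Extend $I$ linearly between integers, and set

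$$r_*=\max\{r\in[0,r_0]:K\,I(r)\le\log L\},\qquad \Gamma=\frac{Kr_*}{1-2\delta}.\tag{4}$$

**Proposition 2:** Fix $\delta\in[0,1/2)$. Consider a sequence of models with $N:=1/\max_m p_m\to\infty$ such that

- (A1) $\log N=L^{o(1)}$;
- (A2) there is a set $\mathcal C$ of $n_0$ users with $\min_{m\in\mathcal C}Np_m\to1$ and $n_0/(K\log N)\to\infty$.

Then $E[\rho(\theta)]=(1+o(1))\Gamma/N$. Equivalently, the maximum of (1) is

$$1-\delta-(1+o(1))\frac{Kr_*}{N}.$$

If $K\log N=o(N)$, then (A2) holds for the uniform law on $N$ users. It also holds for $p_m=N^{-1}(1-1/N)^{m-1}$, which has infinitely many users as in [1]. Three cases of (4) are

$$\Gamma=\begin{cases}\min\{K,\log L\}, & \delta=0,\\[2pt] K(1-\delta)/(1-2\delta)^2, & \log L\ge K\,I(r_0),\\[2pt] \log L\,/\,\big((1-2\delta)I(1)\big), & \log L\le K\,I(1).\end{cases}$$

**Structure of the optimum:** When $\log L\ge KI(r_0)$, the proof shows that a sequential test of popularity within each user type is asymptotically optimal. When $(\log L)/K$ stays a fixed distance below $I(r_0)$, a smaller constant is attained by pooling the tests of different types and decoding the item's type.

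**Low noise regime:** In the third case above, as $\delta\to0$,

$$\frac{\Gamma}{\log L}=1+\frac\delta2\log\frac1\delta+O(\delta).$$

The capacity of the rating channel would suggest $1/(1-h(\delta))=1+\delta\log(1/\delta)+O(\delta)$. To first order, the true penalty for noise is half as large. The reason is that asking again costs nothing when the users like the item.

**Remark:** Both propositions also hold when $N$ users are served in rounds, as in [4], [5]. Take $T$ and $s$ to be multiples of $N$. The proofs use only the means and variances of the numbers of visits and their independence from the ratings, and the planning ACF uses only feedback from earlier frames.

### C. Optimality of the Planning ACF

Fix $\theta$, $T$ and an ACF. For an item $j$, condition on the arrivals, on the filter's randomization, and on all columns other than $j$. The filter is now a deterministic algorithm that reads entries of column $j$ of $Y$. Its reads up to time $T$, if there are any, form a plan $\pi_j$. Column $j$ is independent of the conditioning. Therefore the weights $x_\pi=T^{-1}\sum_jP(\pi_j=\pi\mid\theta)$, on the countable set of all plans, satisfy

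$$\sum_\pi x_\pi a_m(\pi)=p_m\ \text{ for all }m,\qquad \sum_\pi x_\pi y(\pi)=\frac1T\sum_{t=1}^TE[Y_{M_t,J_t}\mid\theta].\tag{5}$$

Cut each plan just before it first asks a user $m>n$. The nonempty cut plans give a feasible point of (3). The runs that are cut have total weight at most $\bar p_n$. For any $i$, each cut loses at most $i$ ratings from users $m\le i$, while all ratings from users $m>i$ have total weight $\bar p_i$. Hence

$$\sum_\pi x_\pi y(\pi)\le v_n(\theta)+i\,\bar p_n+\bar p_i .$$

Letting $n\to\infty$ and then $i\to\infty$ proves Part 1.

**Lemma 1:** There is an $s_n$, depending only on $n$ and $p$, such that for every $\theta$ the expected average rating in a block of order $n$ is at least $v_n(\theta)-2/n$.

*Proof:* See Appendix I.

The order of the blocks tends to infinity, and the current block is a vanishing fraction of the elapsed time. So the lower limit of the average rating is at least $v(\theta)$, which proves Part 2. Bounded convergence gives the last assertion of Proposition 1. ∎

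### D. Large Systems: Polling and Decoding

The function $I$ is concave (Appendix IV), with $I(0)=0$ and $I(1)\le1$. Let $\beta_0>0$ be its left derivative at $r_0$. Then $\beta_0r\le I(r)\le r$ on $[0,r_0]$, and so

$$\min\{K,\log L\}\le Kr_*\le\min\{r_0K,\ \beta_0^{-1}\log L\}.\tag{6}$$

The assumptions give $L\to\infty$ and $K=o(N)$.

Fix a small $\eta>0$. From here on, statements hold far enough along the sequence. Constants in $O(\cdot)$ depend only on $\delta$. The letter $c$ denotes positive constants that depend only on $\delta$ and $\eta$. A property of $\theta$ is *typical* if it fails with probability $o(1/N)$. By (A1), failure probability $\exp(-L^c)$ suffices. Since $\rho(\theta)\le1\le\Gamma$, Proposition 2 follows once we show that $\rho(\theta)=(1+O(\eta))\Gamma/N$ for typical $\theta$.

The following properties are typical.

- (T1) Every user type has $(1\pm\eta)n_0/K$ members in $\mathcal C$.
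- (T2) Every row of $A$ has $(1\pm\eta)L/2$ ones.
- (T3) If $K\ge\frac12\log L$, at most a fraction $L^{-c}$ of the columns of $A$ have more than $(1+\eta)K/2$ ones.

The first two follow from Chernoff and union bounds [15]. In (T3), each column is exceptional with probability at most $e^{-\eta^2K/2}$. By Hoeffding's inequality, the exceptional fraction exceeds its mean by $L^{-1/4}$ with probability at most $e^{-2\sqrt L}$.

We now construct feasible points of (3). They may depend on $\theta$.

**Polls and votes:** Let $t_1=\lceil8d^{-2}\ln N\rceil$. For each item and each type $k$, draw at random two disjoint ordered panels of $t_1$ users of type $k$ from $\mathcal C$. By (A2) and (T1), any given user is drawn with probability $o(1)$. Let $\xi\in\{0,1\}^K$ be the item's column of $A$.

A *poll of depth $r$*, for an integer $1\le r\le r_0+1$, shows the item to the first panel in order. It stops with outcome 0 as soon as the zeros outnumber the ones by $r$. If this never happens, its outcome is 1.

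- If $\xi_k=0$, Wald's identity bounds the expected number of mismatches by $r/d$. By Hoeffding's inequality, the outcome is 1 with probability $O(N^{-4})$.
- If $\xi_k=1$, there are no mismatches. By the gambler's ruin formula, the outcome is 0 with a probability that increases to $\varepsilon^r$ as $t_1\to\infty$.

A *vote* shows the item to the whole second panel and returns the majority rating. This differs from $\xi_k$ with probability at most $N^{-4}$.

Each of the two tests below approves the item for some of the user types. Let $b_0$ be the expected number of mismatches in the test. We show that every type is approved with probability at least a constant $f>0$, where

$$b_0/f\le(1+O(\eta))\Gamma,\qquad P(k\text{ is approved and }\xi_k=0)=O(N^{-4}).\tag{7}$$

**Local popularity, when $(1+\eta)r_*>r_0$:** Poll every type to depth 1, and approve the types with outcome 1. By (T2), $b_0\le(1+\eta)K/(2d)$ and we may take $f=(1-\eta)/(2r_0)$. Since $Kr_0/d\le(1+\eta)\Gamma$, (7) holds.

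**Decoding, when $r:=(1+\eta)r_*\le r_0$:** Here $KI(r_*)=\log L$. Choose depths $r_k\in\{\lfloor r\rfloor,\lfloor r\rfloor+1\}$ with sum $\lceil Kr\rceil$, independently of $\theta$. Poll type $k$ to depth $r_k$, skipping it if $r_k=0$. By (6), only $O(\log L)$ types are polled, and

$$\sum_kI(r_k)\ge KI(r)\ge\log L+\beta_0\eta Kr_*\ge(1+\beta_0\eta)\log L.\tag{8}$$

Let $\hat l$ be the maximum likelihood estimate of the item's type from the poll outcomes.

**Lemma 2:** For typical $\theta$, the estimate $\hat l$ is wrong with probability at most $L^{-c}$.

*Proof:* See Appendix II.

Next hold votes, one at a time, in the types $k$ with $A_{k,\hat l}=1$. Discard the item at the first vote that returns 0. If there is no such vote, approve all these types.

With probability at least $1-KN^{-4}$, all votes are correct. They then cause no mismatch if $\hat l$ is right, and at most $t_1$ mismatches if it is wrong. Hence

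$$b_0\le\frac{(1+\eta)\lceil Kr\rceil}{2d}+t_1L^{-c}+K^2t_1N^{-4}\le(1+O(\eta))\frac\Gamma2,$$

where we used (T2) and (A1). Each type is approved with probability at least $(1-\eta)/2-o(1)$. So (7) holds with $f=(1-2\eta)/2$.

**Delivery:** Start items at rate $x=(1+\eta)/(fN)$, and take $n\ge\max\mathcal C$. Let $e_m$ be the probability that user $m$ is asked during the test. It is $o(1)$ on $\mathcal C$ and zero elsewhere, so $xe_m\le p_m$. Let $f_m$ be the probability that $m$ is not asked and his type is approved. Then $f_m\ge f-o(1)$, so $xf_m\ge1/N\ge p_m$.

On the latter event, show the item to user $m\le n$ with probability $(p_m-xe_m)/(xf_m)$. The whole procedure is a mixture of plans in $\Pi_n$ that meets every constraint of (3) with equality. By (7), deliveries cause mismatches at total rate $O(N^{-4})$. Thus (2) gives

$$v_n(\theta)\ge(1-\delta)(1-\bar p_n)-d\big(xb_0+O(N^{-4})\big).$$

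Letting $n\to\infty$ and using (7), we get $\rho(\theta)\le(1+O(\eta))\Gamma/N$.

### E. Large Systems: The Lower Bound

We show that for typical $\theta$, every plan satisfies

$$\sum_{m\in\mathcal C}a_m(\pi)\le(1+O(\eta))\frac{n_0}{\Gamma}\,b(\pi).\tag{9}$$

This suffices. Sum (9) against the weights in (5) for the planning ACF. The left side becomes $(1-o(1))n_0/N$, and $\sum_\pi x_\pi b(\pi)\to\rho(\theta)$ as $T\to\infty$, by (2) and Proposition 1. Hence $\rho(\theta)\ge(1-O(\eta))\Gamma/N$.

Fix a plan. All estimates below are uniform in this choice. Let $P$ be the law of its run given $\theta$, so that $\xi$ is uniform over the columns $A_1,\dots,A_L$ of $A$. Let $Q$ be the law when $\xi$ is uniform on $\{0,1\}^K$ instead. The idea is that $P$ and $Q$ nearly agree until the plan has gathered about $\log L$ bits.

**The stopped run:** At any node, let $w_k$ be the number of ones minus the number of zeros received from type $k$. Under $Q$, the posterior of $\xi$ is a product law in which $\xi_k=0$ has probability $u(w_k)$, where

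$$u(w)=\frac{\varepsilon^w}{1+\varepsilon^w}.$$

For $\delta=0$, read $u(w)=1,\frac12,0$ for $w<0$, $w=0$, $w>0$ respectively. We track three quantities:

- $\tau$, the number of types asked so far;
- $D=\sum_k\big(1-h(u(w_k))\big)$, the information gathered;
- $C$, the sum over past questions of $u(w_k)$, evaluated for the type asked just before the question.

Note that $D\le\tau\le2C$, because the first question to a type adds $1/2$ to $C$.

Let $n_1=\lceil\log L/(\beta_0d)\rceil$, so that $n_1\ge\max\{\Gamma,\log L\}$. Stop when $D\ge(1-\eta)\log L$, or $\tau=n_1$, or the plan ends. Let $\mathcal E$ be the event that one of the first two conditions holds at this time. Inside expectations, all processes are evaluated at this time. Put $B=E_Q[C]\ge1/2$.

**Lemma 3:** For typical $\theta$,
$$\frac1L\sum_{l=1}^L2^Kq(A_l)\ge1-L^{-c}$$
simultaneously for all product laws $q$ on $\{0,1\}^K$ that have at most $n_1$ nonuniform coordinates and entropy at least $K-(1-\eta)\log L-1$.

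*Proof:* See Appendix III.

Let $\nu$ be a node of the stopped tree with $Q(\nu)>0$, and let $q$ be its posterior. By Bayes' rule, $P(\nu)/Q(\nu)$ is the average in Lemma 3. The lemma applies, since one question raises $D$ and $\tau$ by at most 1. At a node before the stop, it also applies to $q$ conditioned on $\xi_k=0$, and gives $P(\nu,\xi_k=0)\ge(1-L^{-c})Q(\nu,\xi_k=0)$. Summing over nodes, we obtain

$$\|P-Q\|_{TV}\le L^{-c}\ \text{ for the stopped transcript},\qquad b(\pi)\ge(1-L^{-c})B.\tag{10}$$

**Two martingales:** Under $Q$, the processes

$$S=\sum_k\big(1-2u(w_k)\big),\qquad S'=-\sum_kw_ku(w_k)-dC$$

are martingales that start at 0. For $S$, this holds because $u(w_k)$ is a posterior probability. For $S'$, if a question moves $w_k$ from $w$ to $w'$, then, conditionally on the past,
$$E_Q[w'u(w')]=E_Q[w'\,1(\xi_k=0)]=(w-d)u(w).$$

The summands of $S$ never move together, so $E_Q[S^2]\le E_Q[\tau]\le2B$. An increment of $S'$ from state $w$ is $O(1)$ if $w\le0$ and $O(w\varepsilon^w)$ if $w>0$. In both cases its square is $O(u(w))$, so $E_Q[S'^2]=O(B)$.

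On $\mathcal E$ we have $\tau\ge(1-\eta)\log L$, so $Q(\mathcal E)=O(B/\log L)$. The Cauchy–Schwarz inequality now gives

$$E_Q\big[|S|+|S'|;\mathcal E\big]=o(B).\tag{11}$$

Since both martingales have mean zero, $E_Q[S;\mathcal E^c]$ and $E_Q[S';\mathcal E^c]$ are also $o(B)$.

**Lemma 4:** Let $\alpha+\beta r$ be the line that agrees with $I$ just to the left of $r_*$, so that $0\le\alpha\le1$ and $\beta_0\le\beta\le1$. For every integer $w$, with $u=u(w)$,

$$1-h(u)\le\alpha+(1-\alpha)(1-2u)-2\beta wu,\tag{12}$$

$$\psi(w):=1-2u-wu/r_0\ge0.\tag{13}$$

Moreover, $\liminf_{|w|\to\infty}\psi(w)\ge1$.

*Proof:* See Appendix IV.

Let $G$ be the number of users of $\mathcal C$ who see the item during the whole plan. The left side of (9) is $E_P[G]$, and we split it according to $\mathcal E$.

**Runs in $\mathcal E$:** Summing (12) over $k$ gives

$$D\le\alpha K+(1-\alpha)S+2\beta(dC+S').$$

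If $D\ge(1-\eta)\log L$, then $D\ge(1-\eta)KI(r_*)\ge\alpha K+(\beta-\eta)Kr_*$. If $\tau=n_1$, then $C\ge\Gamma/2$. So throughout $\mathcal E$,

$$C\ge(1-\eta/\beta_0)\frac\Gamma2-O(|S|+|S'|).$$

By (11), it follows that $\Gamma\,Q(\mathcal E)/2\le E_Q[C;\mathcal E]+O(\eta)B$.

The event $\mathcal E$ is possible only if $K\ge(1-\eta)\log L$. In that case, by (T1) and (T3), at most $(1+\eta)^2n_0/2$ users of $\mathcal C$ truly like the item, except with $P$-probability $L^{-c}$. Every other user who sees it is a mismatch. Using (10), we get

$$E_P[G;\mathcal E]\le b(\pi)+\frac{n_0}\Gamma\big(E_Q[C;\mathcal E]+O(\eta)B\big)+O(n_0L^{-c}).\tag{14}$$

**Runs outside $\mathcal E$:** Here the plan has ended, so $G$ is a function of the stopped transcript. Under $Q$, generate the ratings of each type $k$ as successive terms of an infinite sequence, i.i.d. given $\xi_k$. These $K$ sequences are independent, and each defines a walk $w_k$ with drift $\pm d$.

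Call type $k$ *erratic* if its walk has absolute value below $dt/2$ at some step $t\ge t_0$. Choose the constant $t_0=t_0(\delta,\eta)$ so that this has probability at most $\eta$, and so that $\psi(w)\ge1-\eta$ for $|w|\ge dt_0/2$. Whether a type is asked before the stop depends only on the other sequences. So the expected number of erratic types asked is at most $\eta E_Q[\tau]\le2\eta B$.

A type that is asked at least $t_0$ times and is not erratic has $\psi(w_k)\ge1-\eta$. By (T1) and (13), on $\mathcal E^c$,

$$G\le t_0\tau+(1+\eta)\frac{n_0}K\Big(\frac{\sum_k\psi(w_k)}{1-\eta}+\#\{\text{erratic types asked}\}\Big).$$

Now $\sum_k\psi(w_k)=S+(dC+S')/r_0$. Also $d/(r_0K)\le1/\Gamma$, and $t_0=o(n_0/\Gamma)$. Taking expectations on $\mathcal E^c$ and using (10) and (11), we get

$$E_P[G;\mathcal E^c]\le\frac{n_0}\Gamma\big(E_Q[C;\mathcal E^c]+O(\eta)B\big)+n_0L^{-c}.\tag{15}$$

Add (14) and (15). Since $1/2\le B\le(1+o(1))b(\pi)$, $\Gamma=o(n_0)$ and $\Gamma L^{-c}\to0$, we obtain (9). This completes the proof of Proposition 2. ∎

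## IV. Conclusion

Following one item at a time reduces the infinite horizon problem of [1], with i.i.d. arrivals, to linear programming. This gives an optimal ACF for every $\delta<1/2$, and under (A1) and (A2) it gives the optimal loss with its leading constant. The planning ACF solves very large programs, and we give no useful bound on its rate of convergence. It would be of interest to find efficient filters with the same constant and a short transient, and a closed form for power law activity, where (A2) fails.

## Appendix I: Proof of Lemma 1

Let $\Delta=\|\hat\mu-\mu\|_{TV}$. Frame 0 collects all its ratings with a probability that depends only on $n,p,s$ and tends to 1 as $s\to\infty$. The rating vectors are i.i.d. on a set of size at most $2^n$. Hence $E[\Delta]\to0$, uniformly in $\mu$.

Replacing $\mu$ by $\hat\mu$ changes each $a_m(\pi)$ by at most $\Delta$ and each $y(\pi)$ by at most $n\Delta$. Put $\kappa=1+\Delta/\min_{m\le n}p_m$. An optimizer of (3), divided by $\kappa$, is feasible for the estimated program. Therefore

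$$\sum_\pi\hat x_\pi y(\pi)\ge\frac{v_n(\theta)-n\Delta}{\kappa}-n\Delta,\qquad\sum_\pi\hat x_\pi a_m(\pi)\le\min\{1,p_m+\Delta\}.$$

Condition on frame 0, and consider the ideal process in which no item is dropped. Plans have depth at most $n$, so all items finish within the block. Their expected total rating is $n^2s\sum_\pi\hat x_\pi y(\pi)$.

In this process, the number of items waiting for user $m$ in a given frame is a sum of independent indicators. Items started in different frames are at different depths, so its mean is at most $s\sum_\pi\hat x_\pi a_m(\pi)$, and its variance is at most $s$. The number of visits by $m$ has mean $sp_m$ and variance at most $s$. The items that actually wait are a subset of those in the ideal process. So the expected number dropped, per user and frame, is at most $s\Delta+2\sqrt s$.

Each drop loses at most $n$ ratings. As $s\to\infty$, the expected average rating of the block is thus at least $n^2v_n(\theta)/(n^2+n+1)-o(1)$, uniformly in $\mu$. This is at least $v_n(\theta)-2/n$ for large $s$. ∎

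## Appendix II: Proof of Lemma 2

We first record a tail bound. Suppose that $O(\log L)$ independent variables $Z_i$ satisfy $Z_i\le1$ and $E[2^{-Z_i}]\le1$. They are uniformly subexponential, so Bernstein's inequality [15] gives, for each fixed $\gamma>0$,

$$P\Big(\Big|\sum_i(Z_i-E[Z_i])\Big|>\gamma\log L\Big)\le L^{-c},\tag{16}$$

where $c$ may also depend on $\gamma$.

Given $\xi$, the polls are independent. Their outcomes are the output of a product channel $W$ that does not depend on $\theta$. The columns of $A$ form a random code with $L$ uniform codewords. Under uniform input, the information density $\imath$ of $W$ is a sum of $O(\log L)$ independent terms that satisfy the hypotheses of (16). Each poll converges to its Z-channel, so $E[\imath]=\sum_kI(r_k)-o(\log L)$.

Shannon's bound [16] states that, for every $a>0$, the maximum likelihood error probability averaged over the random code is at most $P(\imath\le\log L+a)+2^{-a}$. Take $a=\frac12\beta_0\eta\log L$. By (8) and (16), this average is at most $L^{-c}$.

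For a fixed code, the probability of correct decoding is $L^{-1}\sum_z\max_lW(z\mid A_l)$. Replacing one column changes it by at most $1/L$. By the bounded differences inequality [15], the error probability exceeds its average by $L^{-1/4}$ with probability at most $e^{-2\sqrt L}$. ∎

## Appendix III: Proof of Lemma 3

In each nonuniform coordinate of $q$, round the smaller probability down to a multiple of $1/L$. The resulting product law $q'$ satisfies $q\ge(1-2/L)^{n_1}q'$. Rounding lowers the entropy by at most $n_1h(1/L)\le1$. There are at most $(4KL)^{n_1}$ possible laws $q'$, and this is $\exp(L^{o(1)})$ by (A1).

Fix one such $q'$. Put $\Lambda=2^Kq'$ and

$$F_l=\Lambda(A_l)\,1\big(\Lambda(A_l)\le L^{1-\eta/2}\big).$$

Under $q'$, $\log\Lambda$ is a sum of at most $n_1$ independent terms that satisfy the hypotheses of (16). Its mean is at most $(1-\eta)\log L+2$. Hence

$$E[F_l]=q'\big(\log\Lambda\le(1-\eta/2)\log L\big)\ge1-L^{-c}.$$

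The $F_l$ are i.i.d. and nonnegative, with $E[F_l^2]\le L^{1-\eta/2}$. The lower tail bound for nonnegative variables [15] gives

$$P\Big(\frac1L\sum_lF_l\le E[F_1]-L^{-\eta/8}\Big)\le\exp\Big(-\frac{L^{1-\eta/4}}{2E[F_1^2]}\Big)\le\exp\big(-L^{\eta/4}/2\big).$$

A union bound over $q'$, together with $q\ge(1-2/L)^{n_1}q'$, finishes the proof. ∎

## Appendix IV: Proof of Lemma 4

If $\delta=0$, then $I(r)=\min\{r,1\}$, $r_0=1$, $\alpha=0$ and $\beta=1$. The claims follow by checking the cases $w<0$, $w=0$ and $w>0$.

Let $\delta>0$, and define $I(r)=1-g(\varepsilon^r)/2$ for negative integers too. The function $zg'(z)=z\log(1+1/z)$ is positive and increasing. So $g(\varepsilon^r)$ is decreasing and convex in $r$, and $I$ is increasing and concave. In particular, $I(r)\le\alpha+\beta r$ for all integers $r$.

Put $r=-w$. Then $u=1/(1+\varepsilon^r)$ and $h(u)=u\,g(\varepsilon^r)$. Hence

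$$1-h(u)=1-2u+2uI(r)\le1-2u+2u(\alpha-\beta w),$$

which is (12). Next,

$$\psi(w)/u=\varepsilon^r-1+(1-\varepsilon)r .$$

The right side is convex in $r$ and vanishes at $r=0$ and $r=1$. It is therefore nonnegative at every integer, which is (13). Finally, $\psi(w)\to1$ as $w\to+\infty$, and $\psi(w)\to\infty$ as $w\to-\infty$. ∎
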